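# Second order sufficient optimality conditions for state-constrained parabolic boundary control problems on an infinite horizon

Claude

*Autonomous unpublished manuscript*

**Abstract.** Semilinear parabolic control problems with a nonlinear boundary condition, bounded controls, and integral and pointwise state constraints are studied on the time interval $[0,\infty)$, in any space dimension. The time shifts of the data are assumed to be relatively compact. We consider bounded extremals whose multipliers have uniformly bounded mass on unit time intervals. The total cost may be infinite, the state constraints may remain active forever, and the linearized equation may be unstable. Three conditions are shown to imply overtaking optimality with quadratic growth in a uniform neighbourhood of the state: a weighted quadratic growth of the Hamiltonian, positivity of the second variation on the critical cone, and coercivity of a discounted second variation along the limits of the extremal at $t=\infty$. The third condition cannot be omitted. For a periodic limit it follows from a test on one period. On a finite horizon it is void, and the theorem of Goldberg and Tröltzsch is recovered.

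**Key words.** Optimal control, nonlinear parabolic equation, state constraint, infinite horizon, sufficient optimality condition, quadratic growth

**AMS subject classifications.** 49K20, 49K27, 49N20, 35K61

## 1. Introduction

This paper deals with the local optimality of extremals of nonconvex parabolic control problems with state constraints. Its starting point is the theorem of GOLDBERG and TRÖLTZSCH [13, Theorem 4.6] on nonlinear boundary control with integral state constraints. It asserts that a regular extremal whose second variation is coercive on the linearized set enjoys quadratic $L^2$-growth in an $L^\infty$-neighbourhood.

Pointwise state constraints were included, under restrictions on the dimension, by RAYMOND and TRÖLTZSCH [19], CASAS, DE LOS REYES and TRÖLTZSCH [6], KRUMBIEGEL and REHBERG [15], and CASAS, MATEOS and RÖSCH [9]. CASAS, CHRYSAFINOS and MATEOS [5] treat the Neumann control of a reaction–diffusion system of special structure. Neighbourhoods which restrict only the state are studied by BAYEN and SILVA [1]. In all these papers the horizon is fixed and finite, and the constants depend on it. This dependence is real. In the example of section 5 the critical cone is $\{0\}$ on every horizon, finite or infinite, and yet the neighbourhood of optimality shrinks to a point as the horizon grows.

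Second order conditions on an infinite horizon are due to CASAS and KUNISCH [8] and CASAS and JORK [7] for control constraints; mixed constraints are considered in [21]. Conditions that are uniform in the horizon also occur in sensitivity and turnpike theory, see NA and ANITESCU [18] and TRÉLAT, ZHANG and ZUAZUA [20]. We know of no second order sufficient condition for a parabolic problem on $[0,\infty)$ which admits pure state constraints.

Our aim is to prove such a condition. We assume that the time shifts of the data are relatively compact, that the reference state is bounded, and that the multipliers have uniformly bounded mass on unit time intervals. To the growth of the Hamiltonian (A1) and the positivity on the critical cone (A2) we add a condition (A3) on the limits of the time shifts of the extremal. The main result, Theorem 4.6, gives quadratic growth on every interval $[0,T]$, up to a terminal term, with constants independent of $T$. Local overtaking optimality (cf. [4]) with quadratic growth follows. The theorem needs no constraint qualification, no stability of the equation and no decay of the extremal, and it contains the theorem of [13].

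Without state constraints, (A2) and (A3) are also necessary for growth, given (A1), stability, and strict complementarity at infinity (Theorem 5.2). With state constraints we do not claim necessity, since we do not use the curvature term of KAWASAKI [14].

Several tools are borrowed. The argument by normalized sequences is that of [6], and growth conditions on the Hamiltonian are used in [1]. Limit problems as a substitute for compactness go back to FAVARD [12] and LIONS [17]. The test of section 5 is a relative of the $\Pi$-test of periodic control, see BITTANTI, FRONZA and GUARDABASSI [2] and COLONIUS [10]. Its proof uses the Floquet transform [16].

We adopt the following *notation*. $\Omega\subset\mathbb R^n$, $n\ge1$, is a bounded domain with $C^\infty$-boundary $\Gamma$, and
$$Q=[0,\infty)\times\overline\Omega,\qquad Q_T=[0,T]\times\overline\Omega,\qquad d\sigma=dx\,dt+dS_x\,dt .$$
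Lebesgue spaces and "a.e." refer to $\sigma$ unless another measure is named. A function $f$ is identified with the measure $f\sigma$. A measure $\pi$ on $\mathbb R\times\overline\Omega$ is *translation bounded* if
$$\|\pi\|_*=\sup_s|\pi|([s,s+1]\times\overline\Omega)<\infty,$$
and likewise on $\mathbb R$. For $0<\gamma\le1/4$ we put $\theta_s(t)=e^{-\gamma|t-s|}$ and $\theta=\theta_0$. The letter $C$ denotes generic constants.

## 2. Formulation of the problem

Let $T_0>0$ be fixed. We compare the costs
$$F_T(w,u)=\int_\Omega\varphi(x,w(T_0,x))\,dx+\int_{Q_T}\chi(t,x,w,u)\,d\sigma,\qquad T\ge T_0,$$
of pairs which satisfy the state equation
$$w_t=(\Delta-1)w+b(t,x,w,u)\ \text{ in }\Omega,\qquad \frac{\partial w}{\partial n}=b(t,x,w,u)\ \text{ on }\Gamma,\qquad w(0)=w_0,\tag{2.1}$$
the control constraints
$$u_1\le u\le u_2\quad\text{a.e.},\tag{2.2}$$
and the state constraints
$$w(t,x)\le c_0(t,x),\qquad (G_iw)(t):=\int_\Omega\Phi_i(x)w(t,x)\,dx\le c_i(t),\quad i=1,\dots,l.\tag{2.3}$$
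The values of $b,\chi,u_1,u_2$ for $x\in\Omega$ and for $x\in\Gamma$ are unrelated. Pure boundary control is the case $u_1=u_2$ in $\Omega$.

We suppose that $w_0\in C(\overline\Omega)$, $\Phi_i\in L^\infty(\Omega)$, and that $u_1\le u_2$ are bounded Borel functions. The bounds $c_0,\dots,c_l$ are lower semicontinuous with values in $\mathbb R\cup\{+\infty\}$. The functions $b,\chi,\varphi$ are Borel and of class $C^2$ in $(w,u)$. Together with these derivatives they are bounded when $(w,u)$ ranges over a bounded set. For large times we require the following.

**(D)** Every sequence $s_k\to\infty$ has a subsequence along which, for a.e. $(t,x)\in\mathbb R\times\overline\Omega$, the numbers $u_j(t+s_k,x)$ converge and the functions $b(t+s_k,x,\cdot,\cdot)$, $\chi(t+s_k,x,\cdot,\cdot)$ converge in $C^2_{\rm loc}(\mathbb R^2)$. Moreover, there is $\varepsilon_0>0$ with $u_2-u_1\notin(0,\varepsilon_0)$ for large $t$.

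The first part of (D) holds, for instance, for autonomous or time-periodic data.

REMARK 1. *A problem on the finite interval $[0,T_0]$ is a special case: put $b=\chi=u_1=u_2=0$ and $c_i=+\infty$ for $t>T_0$. The problem of [13] is obtained if in addition $c_0\equiv+\infty$, and $b=u_1=u_2=0$ in $\Omega$.*

Let $g(t,x,y)$ be the Neumann Green function of $\partial_t-\Delta+1$. It is continuous for $t>0$ and symmetric in $x,y$, and $\int_\Omega g\,dy=e^{-t}$. The Gaussian bound for the Neumann heat kernel [11, Theorem 3.2.9] gives
$$0\le g(t,x,y)\le Ce^{-t/2}\mathcal G_t(x-y),\qquad \mathcal G_t(x)=t^{-n/2}e^{-|x|^2/(Ct)}.\tag{2.4}$$
We set
$$(Kq)(t,x)=\int_{s<t}g(t-s,x,y)q(s,y)\,d\sigma(s,y),\qquad (K^*\pi)(s,y)=\int_{t>s}g(t-s,x,y)\,d\pi(t,x),$$
so that $\int Kq\,d\pi=\int q\,K^*\pi\,d\sigma$. Sources given on $Q$ or $Q_T$ are extended by zero. For bounded $q$ on $Q$, $Kq$ is the weak solution with source $q$ in $\Omega$, flux $q$ on $\Gamma$ and initial value zero.

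DEFINITION 1. *A pair $(w,u)\in C(Q_T)\times L^\infty(Q_T)$ is* admissible on $Q_T$ *if it satisfies (2.2), (2.3) and*
$$w(t,x)=\int_\Omega g(t,x,y)w_0(y)\,dy+\big(Kb(\cdot,w,u)\big)(t,x)$$
*there. It is* admissible *if this holds for every $T$.*

We collect some properties of $K$. Uniformly in $y_0\in\mathbb R^n$ and $t>0$,
$$\int_{\overline\Omega}\mathcal G_t(y-y_0)\,(dy+dS_y)\le Ct^{-1/2}.\tag{2.5}$$
Hence $K$ and $K^*$ are bounded on $L^\infty$, and $K^*$ preserves translation boundedness. We have $\mathcal G_{t-r}(x-y')\mathcal G_r(y'-y)=\mathcal G_t(x-y)\mathcal G_{r(t-r)/t}(y'-y_0)$ with $y_0$ independent of $y'$. By (2.5) and induction, the kernel of $K^j$ at time lag $t$ is therefore at most $C_je^{-t/2}t^{(j-1)/2}\mathcal G_t(x-y)$. In particular,
$$\text{the kernel of }K^{n+1}\text{ is at most }Ce^{-(t-s)/2}.\tag{2.6}$$

For a function $\beta\ge0$ on $(0,\infty)$ let $K_\beta$ have the kernel $\beta(t-s)g(t-s,x,y)$. The Cauchy–Schwarz inequality gives
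$$(K_\beta q)^2\le C\,I(\beta)\,K(q^2),\qquad I(\beta)=\int_0^\infty\beta(t)^2e^{-t/2}t^{-1/2}\,dt.\tag{2.7}$$
By *splitting* $K$ we mean writing $K=K_\beta+K_{1-\beta}$, where $0\le\beta\le1$ and $1-\beta$ is continuous with compact support in $(0,\infty)$. Then $I(\beta)$ can be made arbitrarily small, while $K_{1-\beta}$ has a continuous kernel and a bounded time lag. It follows that $Kq$ is uniformly continuous for bounded $q$, and that for every $\varepsilon>0$
$$|(Kq)(t,x)|\le\varepsilon\|q\|_\infty+C_\varepsilon\|q\|_{L^2([t-C_\varepsilon,t]\times\overline\Omega)}.\tag{2.8}$$

## 3. First order conditions

Let $(w^o,u^o)$ be admissible with $w^o$ bounded. Derivatives written without arguments are evaluated at this pair.

DEFINITION 2. *The pair $(w^o,u^o)$ is an* extremal *if there are translation bounded measures $\mu\ge0$ on $\{w^o=c_0\}$ and $\lambda_i\ge0$ on $\{G_iw^o=c_i\}$, and a translation bounded function $p$, such that a.e. on $Q$*
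$$p=K^*(\eta+b_wp),\qquad \eta:=\chi_w\sigma+\varphi_w\,dx\,\delta_{T_0}+\mu+\sum_i\Phi_i\,dx\,d\lambda_i,\tag{3.1}$$
$$H_u\cdot(u-u^o)\ge0\qquad\text{for all }u\in[u_1,u_2].\tag{3.2}$$
*Here $H(t,x,w,u)=\chi(t,x,w,u)+p(t,x)b(t,x,w,u)$ is the Hamiltonian.*

The multipliers may have infinite total mass. The next theorem justifies this class of multipliers; the proof of sufficiency does not depend on it.

DEFINITION 3. *The pair $(w^o,u^o)$ is* regular *if the following two conditions hold.*

*(i) The map $z\mapsto z-K(b_wz)$ is an isomorphism of the space of bounded continuous functions on $Q$. We then write $z[f]$ for the solution of $z=K(b_wz+f)$.*

*(ii) There are $\varepsilon>0$ and $\bar u$ obeying (2.2) such that $w^o+z[b_u(\bar u-u^o)]$ satisfies (2.3) with all bounds lowered by $\varepsilon$.*

THEOREM 3.1. *Let $(w^o,u^o)$ be regular. Suppose that $\limsup_{T\to\infty}(F_T(w,u)-F_T(w^o,u^o))\ge0$ for all admissible $(w,u)$ in an $L^\infty$-neighbourhood of $(w^o,u^o)$. Then $(w^o,u^o)$ is an extremal.*

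*Proof.* We have $|\theta_s^{-1}K(\theta_sf)-Kf|\le K_\beta|f|$ with $\beta(t)=e^{\gamma t}-1$, and $I(\beta)\to0$ as $\gamma\to0$. By (2.7) and a Neumann series,
$$|z[\theta_sf]-\theta_sz[f]|\le o(1)\|f\|_\infty\theta_s\qquad(\gamma\to0),$$
uniformly in $s$. So we can fix $\gamma$ such that, for both $\vartheta=\theta_s$ and $\vartheta=\theta_s^2$, we have $|z[\vartheta f]|\le C\|f\|_\infty\vartheta$, and $h=\vartheta(\bar u-u^o)$ satisfies
$$w^o+z[b_uh]\le c_0-\tfrac\varepsilon2\vartheta,\qquad G_i(w^o+z[b_uh])\le c_i-\tfrac\varepsilon2\vartheta.\tag{3.3}$$

Measure the increments of $w$, $u$ and $G_iw$ in the norm $\sup|f|/\theta$. By the implicit function theorem the state increment is locally a $C^1$-function of the control increment, and so is $\lim_T(F_T(w,u)-F_T(w^o,u^o))$. The state constraints define closed convex sets. By (3.3) the linearization maps $\theta(\bar u-u^o)$ into their interiors.

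Under this Slater condition the multiplier rule [3, section 3.1] provides continuous linear functionals, normal to these sets, for which the variational inequality holds. They are nonnegative. On continuous functions which are $o(\theta)$ at infinity they are therefore given by measures $\mu,\lambda_i\ge0$, which vanish off the closed contact sets. Thus
$$\int\chi_uh\,d\sigma+\int z[b_uh]\,d\eta\ge0\tag{3.4}$$
whenever $u^o+h$ obeys (2.2) and $h/\theta^2$ is bounded. For $h=\theta_s^2(\bar u-u^o)$, (3.3) and (3.4) give $\int\theta_s^2\,d\mu+\sum_i\int\theta_s^2\,d\lambda_i\le C$. Hence $\mu$, $\lambda_i$ and $\eta$ are translation bounded.

The functional $f\mapsto\int z[f]\,d\eta$ is bounded on $\{|f|\le\theta_s\}$, uniformly in $s$. By (2.8) it is continuous under a.e. convergence in this set. So it has a translation bounded density $p$. The identity
$$z[f]=Kf+z[b_wKf]\tag{3.5}$$
yields (3.1), and (3.4) yields (3.2). □

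The adjoint state may be unbounded near the support of $\mu$. The next two lemmas deal with this.

LEMMA 3.2. *For every $\varepsilon>0$ there is $C_\varepsilon$ such that $K^*K^*\pi\le\varepsilon K^*\pi+C_\varepsilon\|\pi\|_*$ a.e. for all translation bounded $\pi\ge0$.*

*Proof.* Let $f\ge0$ be bounded and vanish before some time, and let $\kappa>0$. The function $\zeta=Kf-\kappa K^2f+\kappa^2K^3f$ satisfies
$$\zeta=K(f+\kappa^3K^3f-\kappa\zeta).$$
It is thus the weak solution of a Robin problem with nonnegative sources and initial value zero. Testing with its negative part shows $\zeta\ge0$, that is, $K^2f\le\kappa^{-1}Kf+\kappa K^3f$.

Replace $f$ by $K^{j-1}f$ and integrate against $\pi$. The a.e. finite functions $P_j=(K^*)^j\pi$ then satisfy
$$P_{j+1}\le\varepsilon P_j+\varepsilon^{-1}P_{j+2}\qquad(j\ge1,\ \varepsilon>0).$$
We claim that for all $j\ge2$ and $\varepsilon>0$ there is $C$ with $P_j\le\varepsilon P_1+CP_{j+1}$. This has been shown for $j=2$. If it holds for $j$, take $\varepsilon'\le1/2$ with $\varepsilon'C\le1/2$. Then
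$$P_{j+1}\le\varepsilon'P_j+P_{j+2}/\varepsilon'\le\tfrac\varepsilon2P_1+\tfrac12P_{j+1}+P_{j+2}/\varepsilon',$$
which gives the claim for $j+1$. Applying the claim repeatedly, we obtain $P_2\le\varepsilon P_1+C_\varepsilon P_{n+1}$. Finally, $P_{n+1}\le C\|\pi\|_*$ by (2.6). □

For translation bounded $\mu,\lambda_i\ge0$ we introduce
$$m=1+K^*\mu,\qquad \omega=m\sigma+\mu+\sum_i dx\,d\lambda_i+dx\,\delta_{T_0}.$$

LEMMA 3.3. *Let $\vartheta>0$ satisfy $\vartheta(t)\le e^{|t-s|/4}\vartheta(s)$ for all $s,t$. Then*
$$\int\vartheta\,(K_\beta q)^2\,d\omega\le C\,I(\beta)\int\vartheta\,m\,q^2\,d\sigma,\tag{3.6}$$
*where $C$ depends only on $\Omega$ and on a bound for $\|\mu\|_*+\sum_i\|\lambda_i\|_*$. For an extremal, $C^{-1}m\le1+|p|\le Cm$ a.e. on $Q$.*

*Proof.* Lemma 3.2 gives $K^*m\le\varepsilon m+C_\varepsilon$. The functions $K^*(dx\,d\lambda_i)$ and $K^*(dx\,\delta_{T_0})$ are bounded, since $\int_\Omega g\,dx=e^{-t}$. Hence $K^*\omega\le Cm$. Treating time lags below and above $1$ separately, we find
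$$K^*(\vartheta\omega)\le C\vartheta\,(K^*\omega+\|\omega\|_*)\le C\vartheta m.$$
Now (3.6) follows by integrating (2.7) against $\vartheta\omega$.

By (3.1), $|p-K^*\mu|\le C+CK^*|p|$, and so $|p|\le Cm+CK^*|p|$. Iterating this inequality and using $K^*m\le Cm$ and (2.6), we get
$$|p|\le Cm+C(K^*)^{n+1}|p|\le Cm.$$
Consequently $|p-K^*\mu|\le C+CK^*m\le m/2+C$, which gives $m\le C(1+|p|)$. □

## 4. Sufficient conditions of second order

From now on an extremal and its multipliers are fixed. Our first assumption is:

**(A1)** There is $\nu>0$ such that, a.e. on $Q$,
$$H(t,x,w^o,u)-H(t,x,w^o,u^o)\ge\nu\,(1+|p|)\,(u-u^o)^2\qquad\text{for all }u\in[u_1,u_2].$$

In the usual cases the factor $1+|p|$ comes for free, see Corollary 2. Given a sequence $s_k$, a superscript $k$ denotes the time shift, $f^k(t,x)=f(t+s_k,x)$.

LEMMA 4.1. *Assume (A1). Every sequence $s_k\to\infty$ has a subsequence along which the data converge as in (D), $(w^o)^k$ converges locally uniformly, $\mu^k$ and $\lambda_i^k$ converge vaguely, $p^k$ and $m^k$ converge in $L^1_{\rm loc}$ and a.e., and $(u^o)^k$ converges a.e. The limits satisfy $m=1+K^*\mu$ and (A1) on $\mathbb R\times\overline\Omega$.*

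*Proof.* The state is bounded and uniformly continuous, and the measures are translation bounded. This gives their convergence along a subsequence.

Let $\pi^k\to\pi$ vaguely with $\|\pi^k\|_*\le C$, and split $K$. For $q=e^{-|t|/8}$ we have $K(q^2)\le Cq^2$, so (2.7) gives
$$\int q\,K_\beta^*|\pi^k|\,d\sigma=\int K_\beta q\,d|\pi^k|\le C\,I(\beta)^{1/2},$$
and the same holds for $\pi$. Moreover, $K_{1-\beta}^*\pi^k\to K_{1-\beta}^*\pi$ pointwise and boundedly. Hence $K^*\pi^k\to K^*\pi$ in $L^1_{\rm loc}$. We apply this to the shifts of $\mu$ and of $\eta+b_wp$, and pass to a.e. convergent subsequences.

At almost every point, the shifted Hamiltonians and control intervals now converge. Each cluster value of $(u^o)^k(t,x)$ satisfies the inequality of (A1) for the limit Hamiltonian, and is thus its unique minimizer. Therefore $(u^o)^k(t,x)$ converges. □

Such a collection of limits is called a *limit extremal*. We use for it the same symbols as for the extremal itself, omitting all terms located at $T_0$. Lemma 3.3 holds for all limit extremals with common constants. For a weight $\vartheta=\vartheta(t)$ we put
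$$H''[z,h]=H_{ww}z^2+2H_{wu}zh+H_{uu}h^2,\qquad N_\vartheta(z,h)=\int\vartheta\,m\,(z^2+h^2)\,d\sigma,$$
$$\mathcal L''_\vartheta[z,h]=\int\vartheta\,H''[z,h]\,d\sigma+\vartheta(T_0)\int_\Omega\varphi_{ww}\,z(T_0)^2\,dx .$$
The integrals extend over $Q$ for the extremal and over $\mathbb R\times\overline\Omega$ for a limit extremal. The form $\mathcal L''_1$ is the usual second derivative of the Lagrange function, cf. [13, (4.6)].

DEFINITION 4. *A pair $(z,h)$ with $N_\theta(z,h)<\infty$ is* critical *for a limit extremal if*
$$\begin{gathered}z=K(b_wz+b_uh),\qquad h=0\ \text{ where }H_u\ne0\text{ or }u_1=u_2,\\ z=0\ \ \mu\text{-a.e.},\qquad G_iz=0\ \ \lambda_i\text{-a.e.}\end{gathered}\tag{4.1}$$
*It is critical for the extremal itself if (4.1) holds on $Q$ and, in addition,*
$$\begin{gathered}h\ge0\ \text{ where }u^o=u_1,\qquad h\le0\ \text{ where }u^o=u_2,\\ G_iz\le0\ \text{ on }\{G_iw^o=c_i\},\qquad \int z\,d\pi\le0 .\end{gathered}\tag{4.2}$$
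*Here $\pi\ge0$ runs through the measures with compact support in $\{w^o=c_0\}$ for which $(K^*\pi)^2/m$ is integrable over the part of $Q$ where $b$ depends on $(w,u)$.*

Pointwise values of $z$ are those of $K(b_wz+b_uh)$, which exist $\omega$-a.e. by (3.6). The last inequality in (4.2) expresses "$z\le0$ on the contact set" for a function which need not be continuous.

The two second order assumptions are:

**(A2)** $\mathcal L''_1[z,h]>0$ for every critical pair of the extremal with $0<N_1(z,h)<\infty$.

**(A3)** There are $\gamma\in(0,1/4]$ and $\delta>0$ such that $\mathcal L''_\theta[z,h]\ge\delta N_\theta(z,h)$ for every critical pair of every limit extremal.

In Lemmas 4.2–4.5 we assume (A1)–(A3), and $\gamma$ is taken from (A3). Lemma 4.2 uses only (A1).

Let $T\ge T_0$, and let $(w,u)$ be admissible on $Q_T$ with $|w-w^o|\le1$. We write
$$z=w-w^o,\qquad v=u-u^o,\qquad q=b(\cdot,w,u)-b(\cdot,w^o,u^o),$$
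so that $z=Kq$ on $Q_T$. Taylor's formula gives
$$\begin{aligned}q&=\hat b_wz+\hat b_uv,\\ a&:=H(w^o,u)-H(w^o,u^o)=H_uv+\tfrac12\hat H_{uu}v^2,\\ r&:=H(w,u)-H(w^o,u)-H_wz=\hat H_{wu}zv+\tfrac12\hat H_{ww}z^2,\end{aligned}\tag{4.3}$$
and $\varphi(w)-\varphi(w^o)-\varphi_wz=\frac12\hat\varphi_{ww}z^2$. A hat denotes an average of the derivative over intermediate points. By Lemma 3.3, the three coefficients $\hat H$ are bounded by $Cm$. For bounded weights $\vartheta(t)\ge0$ we define, with all integrals restricted to $0\le t\le T$,
$$\begin{aligned}Z(\vartheta)&=\int\vartheta z^2\,d\omega,\qquad\Lambda(\vartheta)=\int\vartheta|z|\,d\mu+\sum_i\int\vartheta|G_iz|\,d\lambda_i,\\ D(\vartheta)&=\int\vartheta\,\big(mv^2+mq^2+|H_uv|\big)\,d\sigma+\Lambda(\vartheta),\\ E(\vartheta)&=\int\vartheta\,(a+r)\,d\sigma+\frac{\vartheta(T_0)}2\int_\Omega\hat\varphi_{ww}\,z(T_0)^2\,dx+\Lambda(\vartheta).\end{aligned}$$

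LEMMA 4.2. *There are $C,\kappa_1,\kappa_2>0$, independent of $T$, $(w,u)$ and $\vartheta$, such that*
$$|F_T(w,u)-F_T(w^o,u^o)-E(1)|\le C\|z(T)\|_\infty,\tag{4.4}$$
$$E(\vartheta)\ge\kappa_1D(\vartheta)-\kappa_2Z(\vartheta).\tag{4.5}$$

*Proof.* By admissibility, $|z|=-z$ $\mu$-a.e. and $|G_iz|=-G_iz$ $\lambda_i$-a.e. With $\pi=\eta+b_wp$ we therefore have, by (3.1),
$$E(1)-F_T(w,u)+F_T(w^o,u^o)=\int_{Q_T}pq\,d\sigma-\int_{Q_T}z\,d\pi=\int_{t>T}Kq\,d\pi .$$
For $t>T$ the function $Kq$ solves the homogeneous equation, so $|Kq|\le e^{-(t-T)}\|z(T)\|_\infty$. This proves (4.4).

By (A1) and Lemma 3.3, $mv^2\le Ca$. Then (3.2) and (4.3) give $|H_uv|=H_uv\le Ca$ and $mq^2\le Ca+Cmz^2$. Young's inequality gives $|r|\le a/2+Cmz^2$. These estimates imply (4.5). □

For a sequence of pairs $(w_k,u_k)$ the above quantities carry the subscript $k$.

LEMMA 4.3. *Let either $s_k=0$ for all $k$, or let $s_k\to\infty$ define a limit extremal. Let $(w_k,u_k)$ be admissible on $Q_{T_k}$, where $T_k-s_k\to\infty$ and $\|z_k\|_\infty\to0$. Suppose that $0<\tau_k\to0$ and*
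$$D_k(\theta_{s_k})+Z_k(\theta_{s_k}^{1/2})\le C\tau_k^2.\tag{4.6}$$
*Then a subsequence of the shifted pairs $(z_k,v_k)/\tau_k$ converges weakly in $L^2_{\rm loc}$ to a critical pair $(z,h)$ of the extremal or of the limit extremal, respectively. For every continuous $\vartheta\ge0$ with $\vartheta/\theta$ bounded,*
$$\lim_k\frac{Z_k(\vartheta(\cdot-s_k))}{\tau_k^2}=\int\vartheta z^2\,d\omega,\qquad\liminf_k\frac{E_k(\vartheta(\cdot-s_k))}{\tau_k^2}\ge\frac12\mathcal L''_\vartheta[z,h].\tag{4.7}$$

*Proof.* We shift time by $s_k$. We shall use the following fact, obtained by truncating $f_k$ and using the weak lower semicontinuity of the norm:
$$0\le f_k\to f\ \text{ a.e.},\quad h_k\rightharpoonup h\ \text{ in }L^2_{\rm loc}\qquad\Longrightarrow\qquad\int fh^2\,d\sigma\le\liminf_k\int f_kh_k^2\,d\sigma.\tag{4.8}$$

*Convergence.* By (4.6) we may assume that $h_k=v_k/\tau_k\rightharpoonup h$ and $q_k/\tau_k\rightharpoonup q$ in $L^2_{\rm loc}$, and that $v_k\to0$ a.e. By (4.8), $h$ and $q$ belong to $L^2(\theta m\sigma)$. Since $\sqrt{m^k}\to\sqrt m$ in $L^2_{\rm loc}$, (4.6) also gives $\sqrt{m^k}\,h_k\rightharpoonup\sqrt m\,h$ in $L^2_{\rm loc}$, and likewise for $q_k/\tau_k$.

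Put $z=Kq$ and split $K$. By (3.6), the norms of $K_\beta q_k/\tau_k$ in $L^2(\theta\omega^k)$ and of $K_\beta q$ in $L^2(\theta\omega)$ are at most $CI(\beta)^{1/2}$. The continuous functions $K_{1-\beta}q_k/\tau_k$ converge locally uniformly to $K_{1-\beta}q$, and the measures converge vaguely. As $I(\beta)$ is arbitrarily small, we obtain for continuous $\vartheta\ge0$ of compact support
$$\tau_k^{-2}\!\int\vartheta z_k^2\,d\pi^k\to\int\vartheta z^2\,d\pi\quad(\pi=\omega,\mu),\qquad\tau_k^{-2}\!\int\vartheta(G_iz_k)^2\,d\lambda_i^k\to\int\vartheta(G_iz)^2\,d\lambda_i.\tag{4.9}$$
The same argument shows that $\sqrt{m^k}\,z_k/\tau_k\to\sqrt m\,z$ in $L^2_{\rm loc}$. If $s_k=0$, it also shows that $z_k(T_0)/\tau_k\to z(T_0)$ in $L^2(\Omega)$.

*The limit is critical.* All hatted coefficients converge a.e. to the corresponding derivatives along the extremal or the limit extremal. Hence (4.3) gives $q=b_wz+b_uh$. By (4.6),
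$$\int\theta z_k^2\,d\mu^k+\sum_i\int\theta(G_iz_k)^2\,d\lambda_i^k\le C\|z_k\|_\infty\tau_k^2=o(\tau_k^2).$$
So (4.9) yields the last two relations of (4.1). Next, $\int\theta|H_u^kh_k|\,d\sigma\le C\tau_k\to0$, while $\min(1,|H_u^k|)h_k\rightharpoonup\min(1,|H_u|)h$. Thus $H_uh=0$. At almost every point where $u_1=u_2$ in the limit, $h_k$ vanishes for large $k$ by (D). Hence $h=0$ there.

If $s_k=0$, each pair $(z_k/\tau_k,h_k)$ satisfies (4.2) up to time $T_k$. The sign conditions are weakly closed. The other conditions in (4.2) involve linear functionals of $q$ which are continuous on $L^2(Q_T,m\sigma)$ for some $T$. So (4.2) passes to the limit.

*Proof of (4.7).* First let $\vartheta$ have compact support. The first relation is contained in (4.9). The functions $\hat H^k/m^k$ are bounded and converge a.e., so the terms containing $r_k$ and $\hat\varphi_{ww}$, divided by $\tau_k^2$, converge to the corresponding terms of $\frac12\mathcal L''_\vartheta$. By (A1) and (3.2), $a_k\ge\frac12(\hat H^k_{uu})^+v_k^2$. Now (4.8) gives
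$$\liminf_k\tau_k^{-2}\int\vartheta a_k\,d\sigma\ge\frac12\int\vartheta H_{uu}h^2\,d\sigma.$$

For general $\vartheta$, cut off a part $\vartheta'$ supported in $|t|\ge R$. By (4.6) and (4.5),
$$Z_k(\vartheta')\le Ce^{-\gamma R/2}\tau_k^2,\qquad E_k(\vartheta')\ge-Ce^{-\gamma R/2}\tau_k^2.$$
The limit integrals converge absolutely, so we may let $R\to\infty$. □

By (A3) and (3.6) there is $\delta'>0$ such that
$$\tfrac12\mathcal L''_\theta[z,h]\ge\delta'\int\theta z^2\,d\omega\tag{4.10}$$
for all critical pairs of all limit extremals. We transfer this inequality to the nonlinear problem. The price is a small error with the wider weight $\theta^{1/2}$.

LEMMA 4.4. *For every $\varepsilon>0$ there are $R_\varepsilon,\varrho_\varepsilon>0$ such that*
$$E(\theta_s)\ge\delta'Z(\theta_s)-\varepsilon Z(\theta_s^{1/2})$$
*whenever $(w,u)$ is admissible on $Q_T$, $\|z\|_\infty\le\varrho_\varepsilon$ and $R_\varepsilon\le s\le T-R_\varepsilon$.*

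*Proof.* Otherwise there are pairs with $\|z_k\|_\infty\le1/k$ and times $k\le s_k\le T_k-k$ such that
$$E_k(\theta_{s_k})<\delta'Z_k(\theta_{s_k})-\varepsilon\tau_k^2,\qquad\tau_k^2:=Z_k(\theta_{s_k}^{1/2}).$$
By (4.5), $\tau_k>0$ and (4.6) holds. Since $\omega$ is translation bounded, $\tau_k\le C/k$. Lemmas 4.1 and 4.3 provide a critical pair of a limit extremal with
$$\tfrac12\mathcal L''_\theta[z,h]\le\delta'\int\theta z^2\,d\omega-\varepsilon.$$
This contradicts (4.10). □

LEMMA 4.5. *There is $k\in\mathbb N$ such that*
$$E(1)\ge k^{-1}Z(1)-k\,Z(\mathbf 1_{\{t>T-k\}})$$
*for all $T\ge T_0$ and all pairs admissible on $Q_T$ with $\|z\|_\infty\le1/k$.*

*Proof.* Suppose that for each $k$ the inequality fails for some $T_k$ and $(w_k,u_k)$. Put $\tau_k^2=Z_k(1)$. From (4.5) we obtain $\tau_k>0$ and
$$E_k(1)\le\tau_k^2/k,\qquad D_k(1)\le C\tau_k^2,\qquad Z_k(\mathbf 1_{\{t>T_k-k\}})\le C\tau_k^2/k.\tag{4.11}$$
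The last inequality forces $T_k\ge k$ for large $k$.

Fix $\varepsilon>0$ and $R\ge R_\varepsilon$. In the identity $1=\frac\gamma2\int_{\mathbb R}\theta_s\,ds$ we split the integral at $s=R$ and $s=T_k-R$. This gives a decomposition $1=\vartheta_R+\vartheta_k'+\vartheta_k''$. Integration of Lemma 4.4 over $s$ shows, for large $k$,
$$E_k(\vartheta_k')\ge\delta'Z_k(\vartheta_k')-2\varepsilon\tau_k^2.$$
We have $\vartheta_k''\le e^{-\gamma(k-R)}$ for $t\le T_k-k$. Hence $Z_k(\vartheta_k'')=o(\tau_k^2)$ by (4.11), and $E_k(\vartheta_k'')\ge-o(\tau_k^2)$ by (4.5). Adding the three parts, we find
$$\frac{E_k(\vartheta_R)}{\tau_k^2}+\delta'\Big(1-\frac{Z_k(\vartheta_R)}{\tau_k^2}\Big)\le2\varepsilon+o(1).\tag{4.12}$$

For $t\ge0$ we have $\vartheta_R\le C_R\theta$, so $Z_k(\vartheta_R)\le C_R/k^2$. If a subsequence of $\tau_k$ stayed away from zero, (4.12) and (4.5) would give $\delta'\le2\varepsilon$ for every $\varepsilon>0$. Therefore $\tau_k\to0$.

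Now Lemma 4.3 applies with $s_k=0$. It yields a critical pair $(z,h)$ of the extremal. By (4.7), (4.8) and (4.11), this pair satisfies $\int z^2\,d\omega\le1$ and $N_1(z,h)<\infty$. In (4.12) we let $k\to\infty$, then $R\to\infty$, and then $\varepsilon\to0$. The result is
$$\tfrac12\mathcal L''_1[z,h]+\delta'\Big(1-\int z^2\,d\omega\Big)\le0.$$
If $(z,h)=0$, the left side equals $\delta'$. Otherwise it is positive by (A2). Both cases are impossible. □

These lemmas lead to the main result.

THEOREM 4.6. *Let the data satisfy the assumptions of section 2, and let $(w^o,u^o)$ be an extremal for which (A1), (A2) and (A3) hold. Then there are $\alpha,\varrho,L>0$ with the following properties.*

*(i) For every $T\ge T_0$ and every pair admissible on $Q_T$ with $|w-w^o|\le\varrho$ on $Q_T$,*
$$F_T(w,u)-F_T(w^o,u^o)\ge\alpha\int_{Q_T}\big(|w-w^o|^2+|u-u^o|^2\big)\,d\sigma-L\max_{Q_T\cap\{t\ge T-L\}}|w-w^o|.\tag{4.13}$$

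*(ii) For every admissible pair with $|w-w^o|\le\varrho$ on $Q$,*
$$\liminf_{T\to\infty}\big(F_T(w,u)-F_T(w^o,u^o)\big)\ge\alpha\int_Q\big(|w-w^o|^2+|u-u^o|^2\big)\,d\sigma,\tag{4.14}$$
*where the right side may be $+\infty$.*

*Proof.* Take $k$ from Lemma 4.5 and put $\varrho=1/k$. Multiply the inequality of that lemma by $k(\kappa_2+1)$ and add (4.5). With some $\alpha>0$ this gives
$$E(1)\ge\alpha\big(D(1)+Z(1)\big)-C\,Z(\mathbf 1_{\{t>T-k\}}).$$
Since $m\ge1$, $|z|\le1$ and $\omega$ is translation bounded, (4.13) follows from (4.4).

If the integral in (4.14) is infinite, (4.13) shows that the cost difference tends to $+\infty$. If it is finite, then $q\in L^2(Q)\cap L^\infty(Q)$, and (2.8) gives $\|z(t)\|_\infty\to0$. The last term of (4.13) then tends to zero. □

COROLLARY 1. *For a problem on a finite interval as in Remark 1, (A1) and (A2) imply (4.13) for $T=T_0$ without the last term. In particular, Theorem 4.6 contains [13, Theorem 4.6].*

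*Proof.* In every limit extremal $b=0$ and $u_1=u_2$. So only the zero pair is critical, and (A3) holds. A pair admissible on $Q_{T_0}$ extends to $Q$ without increasing $\|z\|_\infty$ or changing the cost. Thus (4.14) gives the first assertion.

In [13] we have $\mu=0$, and the first order conditions assumed there are (3.1) and (3.2). Write $\mathcal L''[h]$ for $\mathcal L''_1[z,h]$, where $z$ is the linearized state. The hypothesis of [13] gives $\mathcal L''[h]\ge\delta\|h\|_2^2$ on the linearized set. By homogeneity and density, this extends to all $h\in L^2$ which obey the sign conditions in (4.2) and satisfy $G_iz<0$ on the contact sets. Regularity in the sense of [13] provides one such direction, $\bar h=\bar u-u^o$. Applying the inequality to $h+s\bar h$ with $h$ critical and letting $s\downarrow0$, we get (A2).

Next let $h_j$ be $L^2$-normalized indicator functions of sets of measure tending to zero, multiplied by admissible signs. By splitting $K$, their states tend to zero in $L^2(\omega)$, and $G_iz_j\to0$ uniformly. So the inequality applies to $h_j+s\bar h$ for large $j$. Letting $j\to\infty$ and then $s\downarrow0$, we find $H_{uu}\ge\delta$ a.e. on $[0,T_0]\times\Gamma$.

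In [13], $p$ is bounded and the second derivatives of the data are uniformly continuous on bounded sets. Hence (A1) holds once the control intervals are intersected with $[u^o-\varrho',u^o+\varrho']$ for a small $\varrho'$. This does not change the critical pairs. Finally, uniform closeness of the controls and of the boundary values of the states implies that $\|z\|_\infty\le C\|q\|_\infty$ is small. This is the conclusion of [13]. □

COROLLARY 2. *Suppose that $\mu=0$, or that $|b_u(t,x,w^o,u)|$ has a positive lower bound for $u\in[u_1,u_2]$ on the set $\{u_1<u_2\}$. Then the factor $1+|p|$ may be omitted in (A1). If moreover $b$ is affine in $u$ and $\chi_{uu}$ has a positive lower bound on that set, then (A1) holds automatically.*

*Proof.* If $\mu=0$, then $p$ is bounded. In the other case, at points where $|p|$ is large, $|H_u(t,x,w^o,\cdot)|\ge|p|/C$ on the whole control interval. There the nonnegative difference in (A1) is at least $|p|\,|u-u^o|/C$, which suffices because the controls are bounded. The last assertion follows from (3.2) and strong convexity. □

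REMARK 2. *By (4.13), every pair admissible on $Q_T$ which stays within distance $\varrho$ of $w^o$ and costs no more than $(w^o,u^o)$ has squared $L^2$-distance at most $L\varrho/\alpha$ from it, however large $T$ is. This is a local turnpike estimate under state constraints.*

## 5. Verification of the condition at infinity

Suppose that the extremal approaches a steady or periodic regime. Then (A3) follows from positivity, without any uniform constant, of a family of forms on one period. We extend $H''$ to complex pairs as a Hermitian form. For $|\zeta|=1$ we call $f$ *$\zeta$-periodic* if $f(t+P,x)=\zeta f(t,x)$.

THEOREM 5.1. *Assume (A1), and let all limit extremals be time shifts of a single one, which is $P$-periodic together with its data and multipliers. Suppose that*
$$\int_{[0,P)\times\overline\Omega}H''[z,h]\,d\sigma>0\tag{5.1}$$
*for all $|\zeta|=1$ and all nonzero $\zeta$-periodic critical pairs of this limit extremal. Then (A3) holds. If the limit extremal is independent of $t$, it suffices to test pairs of the form $e^{i\xi t}(z(x),h(x))$, $\xi\in\mathbb R$.*

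*Proof.* We consider only functions $h$ which vanish outside the set $\{H_u=0,\ u_1<u_2\}$. On this set $H_{uu}\ge m/C$ by (A1). For an interval $J$ and $z=Kq$ put
$$B_J(q,h)=\int\big(H''[z,h]+\kappa m|q-b_wz-b_uh|^2\big)\,d\sigma+\kappa\int|z|^2\,d\mu+\kappa\sum_i\int|G_iz|^2\,d\lambda_i,$$
with all integrals restricted to $t\in J$. We claim that for $J=[0,P)$ and some $\kappa>0$,
$$B_J(q,h)\ge\kappa^{-1}\int_{t\in J}m\,(|q|^2+|h|^2)\,d\sigma\tag{5.2}$$
for all $\zeta$ and all $\zeta$-periodic $(q,h)$.

Otherwise (5.2) fails for $\kappa=k$ at $\zeta_k$-periodic pairs $(q_k,h_k)$, normalized so that the integral on the right is $1$. We may assume that $\zeta_k\to\zeta$ and that $(q_k,h_k)\rightharpoonup(q,h)$ in $L^2(\theta m\sigma)$. Splitting $K$ shows that $z_k\to z$ in $L^2(\omega)$ on one period. The three terms multiplied by $\kappa$ tend to zero, so $(z,h)$ is critical and $\zeta$-periodic. By weak lower semicontinuity its integral (5.1) is nonpositive, hence $(z,h)=0$. Then $\int_{t\in J}H_{uu}|h_k|^2\,d\sigma\to0$. So $h_k$, and with it $q_k$, tends to zero strongly. This contradicts the normalization.

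For $(q,h)$ of compact support, apply (5.2) to $\sum_j\zeta^{-j}(q,h)(\cdot+jP)$ and average over the unit circle. Parseval's identity gives (5.2) for $J=\mathbb R$. By density this holds for all $q,h\in L^2(m\sigma)$.

Now let $(z,h)$ be critical, $q=b_wz+b_uh$, and $(\tilde q,\tilde h)=\theta_s^{1/2}(q,h)$. Then
$$K\tilde q=\theta_s^{1/2}z+y,\qquad|y|\le K_\beta|\tilde q|,\qquad\beta(t)=e^{\gamma t/2}-1.\tag{5.3}$$
By (3.6), $\|y\|_{L^2(\omega)}\le o(1)\|\tilde q\|_{L^2(m\sigma)}$ as $\gamma\to0$, uniformly in $s$ and in the pair. By (4.1), the three penalty terms in $B_{\mathbb R}(\tilde q,\tilde h)$ contain only $y$. Therefore
$$\int\theta_sH''[z,h]\,d\sigma\ge(\kappa^{-1}-o(1))\int\theta_s\,m\,(q^2+h^2)\,d\sigma.$$
Together with (3.6), this gives (A3) for small $\gamma$.

In the steady case, the $\zeta$-periodic critical pairs form a closed subspace. This subspace and the form (5.1) are invariant under all time shifts, so both decompose into Fourier modes. □

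The next result shows that (A3) is unavoidable even under control constraints alone.

THEOREM 5.2. *Suppose that there are no state constraints, and that the extremal is regular and satisfies (A1). Suppose also that in each limit extremal $H_u\neq0$ a.e. on the set where $u_1<u_2$ and the control lies on a bound. Then the following are equivalent:*

*(a) the growth (4.14) holds for some $\alpha,\varrho>0$;*

*(b) for some $\delta>0$, $\mathcal L''_1\ge\delta N_1$ on the critical pairs of the extremal with $N_1<\infty$;*

*(c) (A2) and (A3) hold.*

*Proof.* Here $m=1$. We first show that
$$\|z[f]\|_{L^2(\omega)}\le C\|f\|_2.\tag{5.4}$$
By (3.5), $z[f]=\sum_{j=0}^nK(b_wK)^jf+z[(b_wK)^{n+1}f]$. The sum is estimated by (3.6). Let $f_j$ be the part of $f$ on $j\le t<j+1$. By (2.6) and the proof of Theorem 3.1, the last term is bounded by $C\sum_j\|f_j\|_2\theta_j$ for a fixed small $\gamma$. Young's inequality gives (5.4), first for bounded $f$ of compact support and then by density.

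(a)⇒(b). Let $(z,h)$ be critical, with $h$ bounded and of compact support, and let $u^o+sh$ obey (2.2) for small $s>0$. As in the proof of Theorem 3.1, the corresponding state increment is $sz+o(s)\theta$. By (4.4), the limit of the cost difference is $\frac{s^2}2\mathcal L''_1[z,h]+o(s^2)$. Hence $\mathcal L''_1[z,h]\ge2\alpha N_1(z,h)$. Truncation of $h$ and (5.4) extend this to all critical pairs with $N_1<\infty$.

(b)⇒(c). Condition (A2) is immediate. Let $(z,h)$ be critical for a limit extremal defined by $s_k\to\infty$, and take $\tilde q,\tilde h,y$ as in (5.3) with $s=0$. We work in shifted time. Let $q_k$ be the restriction of $\tilde q$ to $t\ge-s_k$. Let $h_k$ be the restriction of $\tilde h$ to the points at which $(u^o)^k$ lies strictly between its bounds. By our assumption on the limit extremals, $h_k\to\tilde h$ in $L^2$. With its linearized state $z_k$, the function $h_k$ forms a critical pair of the shifted extremal.

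The difference $z_k-Kq_k$ solves the linearized equation with source $b_w^kKq_k+b_u^kh_k-q_k$, which tends to $b_wy$ in $L^2$. Also $(Kq_k)(T_0-s_k)\to0$ in $L^2(\Omega)$, by (3.6). From (5.4) we get
$$\limsup_k\Big(\|z_k-\theta^{1/2}z\|_2+\|z_k(T_0-s_k)\|_{L^2(\Omega)}\Big)\le C\|y\|_2\le o(1)\,N_\theta(z,h)^{1/2}\qquad(\gamma\to0).$$
Passing to the limit in (b) gives $\mathcal L''_\theta[z,h]\ge(\delta-o(1))N_\theta(z,h)$, uniformly over all limit extremals. This is (A3) for small $\gamma$.

(c)⇒(a) is Theorem 4.6. □

With a single state constraint, (b) no longer implies even local optimality, and (A3) becomes an independent requirement.

EXAMPLE. Let $\Omega=(0,\pi)$ and $\kappa>0$, and consider
$$w_t=w_{xx}-w,\qquad-w_x(t,0)=u(t),\qquad w_x(t,\pi)=0,\qquad w(0)=0,\qquad|u|\le1,$$
$$F_T=\int_0^T\Big(u^2-\kappa\int_0^\pi w^2\,dx-G_1w\Big)dt,\qquad G_1w\le0,\qquad\Phi_1=\tfrac12-\tfrac53\cos x+\tfrac{13}6\cos2x.$$
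The pair $(0,0)$ is an extremal with $d\lambda_1=dt$ and $p=0$, and (A1) holds. The moments $y_j=\int_0^\pi w\cos jx\,dx$ satisfy $y_j'=-(1+j^2)y_j+u$. So the transfer function from $u$ to $G_1w$ is
$$\frac{1/2}{s+1}-\frac{5/3}{s+2}+\frac{13/6}{s+5}=\frac{s^2+1}{(s+1)(s+2)(s+5)}.\tag{5.5}$$

A critical pair of the extremal satisfies $G_1z\equiv0$. Differentiation turns this into a homogeneous Volterra equation of the second kind for $h$, so $h=0$. Thus (A2) and (b) hold trivially for every $\kappa$. The same argument and Corollary 1 give quadratic growth on each finite horizon.

The limit extremal is steady. By (5.5), its nonzero critical Fourier modes have the frequencies $\xi=\pm1$. For a control $he^{i\xi t}$, the mean of the second variation is
$$2|h|^2(1-\kappa S(\xi)),\qquad S(\xi)=\frac1\pi\sum_{j\in\mathbb Z}\frac1{(1+j^2)^2+\xi^2}.$$
If $\kappa S(1)<1$, Theorems 5.1 and 4.6 give (4.13) and (4.14). Since $S(0)>S(1)$, this includes values of $\kappa$ for which the second variation is indefinite.

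If $\kappa S(1)>1$, take $u=-\varepsilon\sin t$ with $0<\varepsilon\le1$. By (5.5), $G_1w=-\varepsilon\,(e^{-t}*e^{-2t}*e^{-5t})$, which is nonpositive and integrable. So the pair is admissible, $\|w\|_\infty\le C\varepsilon$, and
$$F_T=\tfrac12\varepsilon^2\big(1-\kappa S(1)\big)T+O(1)\to-\infty\qquad(T\to\infty).$$
Hence (A3) cannot be dropped from Theorem 4.6, and in this example the test (5.1) finds the exact threshold for $\kappa$.

## References

[1] T. Bayen and F. J. Silva, *Second order analysis for strong solutions in the optimal control of parabolic equations*, SIAM J. Control Optim., 54 (2016), pp. 819–844.

[2] S. Bittanti, G. Fronza, and G. Guardabassi, *Periodic control: a frequency domain approach*, IEEE Trans. Automat. Control, 18 (1973), pp. 33–38.

[3] J. F. Bonnans and A. Shapiro, *Perturbation Analysis of Optimization Problems*, Springer, New York, 2000.

[4] D. A. Carlson, A. B. Haurie, and A. Leizarowitz, *Infinite Horizon Optimal Control*, 2nd ed., Springer, Berlin, 1991.

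[5] E. Casas, K. Chrysafinos, and M. Mateos, *Optimal control of a class of reaction-diffusion systems with pointwise state constraints*, arXiv:2610.08114, 2026.

[6] E. Casas, J. C. de los Reyes, and F. Tröltzsch, *Sufficient second-order optimality conditions for semilinear control problems with pointwise state constraints*, SIAM J. Optim., 19 (2008), pp. 616–643.

[7] E. Casas and N. Jork, *Second-order conditions for infinite-horizon semilinear parabolic control problems without Tikhonov regularization*, arXiv:2603.18745, 2026.

[8] E. Casas and K. Kunisch, *Infinite horizon optimal control for a general class of semilinear parabolic equations*, Appl. Math. Optim., 88 (2023), article 47.

[9] E. Casas, M. Mateos, and A. Rösch, *New second order sufficient optimality conditions for state constrained parabolic control problems*, arXiv:2401.17621, 2024.

[10] F. Colonius, *Optimal Periodic Control*, Lecture Notes in Math. 1313, Springer, Berlin, 1988.

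[11] E. B. Davies, *Heat Kernels and Spectral Theory*, Cambridge University Press, Cambridge, 1989.

[12] J. Favard, *Sur les équations différentielles linéaires à coefficients presque-périodiques*, Acta Math., 51 (1928), pp. 31–81.

[13] H. Goldberg and F. Tröltzsch, *Second-order sufficient optimality conditions for a class of nonlinear parabolic boundary control problems*, SIAM J. Control Optim., 31 (1993), pp. 1007–1025.

[14] H. Kawasaki, *An envelope-like effect of infinitely many inequality constraints on second-order necessary conditions for minimization problems*, Math. Programming, 41 (1988), pp. 73–96.

[15] K. Krumbiegel and J. Rehberg, *Second order sufficient optimality conditions for parabolic optimal control problems with pointwise state constraints*, SIAM J. Control Optim., 51 (2013), pp. 304–331.

[16] P. Kuchment, *Floquet Theory for Partial Differential Equations*, Birkhäuser, Basel, 1993.

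[17] P.-L. Lions, *The concentration-compactness principle in the calculus of variations. The locally compact case, part 1*, Ann. Inst. H. Poincaré Anal. Non Linéaire, 1 (1984), pp. 109–145.

[18] S. Na and M. Anitescu, *Exponential decay in the sensitivity analysis of nonlinear dynamic programming*, SIAM J. Optim., 30 (2020), pp. 1527–1554.

[19] J.-P. Raymond and F. Tröltzsch, *Second order sufficient optimality conditions for nonlinear parabolic control problems with state constraints*, Discrete Contin. Dynam. Systems, 6 (2000), pp. 431–450.

[20] E. Trélat, C. Zhang, and E. Zuazua, *Steady-state and periodic exponential turnpike property for optimal control problems in Hilbert spaces*, SIAM J. Control Optim., 56 (2018), pp. 1222–1252.

[21] *Regularity of Lagrange multipliers and second-order optimality conditions for infinite-horizon parabolic optimal control problems with mixed pointwise constraints*, arXiv:2612.34185, 2026.
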